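# The Value of the Shared Band in Large Capacity Offload Games with Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacity offload game (COG) of Zhang, Zhang and Ling, each wireless service provider (WSP) divides its power between a private band and a band shared by all. We ask how much the shared band adds to the total rate at a Nash equilibrium (NE), after subtracting what is lost in the private bands. We consider $K\to\infty$ statistically identical WSPs with independent Rayleigh fading, shared bandwidth $\alpha$ and private bandwidths $\beta$. The ratio $\gamma$ of mean cross gain to mean direct gain is fixed, and we assume $\gamma<1+\alpha/\beta$. With high probability, every NE carries about $(\alpha/\gamma)\ln K$ nats per second in the shared band, but its net gain converges to the constant $\alpha/\gamma$. For identically distributed links this is one nat per second per hertz. The limit is unchanged by any common cap on shared-band power that is much larger than $1/K$, and no common cap raises it. A cap combined with admission control achieves a net gain of about $(\alpha/\gamma)\ln K$. Under the same assumptions, the uncapped game has a unique NE with high probability, although the classical sufficient conditions for uniqueness fail.

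## I. Introduction

Unlicensed spectrum lets WSPs move traffic off their licensed bands, but the move has a cost. Power spent in the shared band is withdrawn from a private band, and it interferes with everyone else. The COG of Zhang, Zhang and Ling [1] captures both effects. Their paper is motivated by the tragedy of the commons, and it studies the existence, number and learnability of NEs. It leaves aside the size of the tragedy. When many WSPs compete for the shared band, what is it still worth to them? Can a regulator raise that worth by limiting transmit power?

We define the *value* of the shared band as the sum rate at an NE minus the sum rate with private bands alone. We evaluate it when all channel gains are drawn independently and their distributions do not depend on $K$. In particular, the cross gains are not scaled down as the network grows.

The closest work falls into two groups. On efficiency, Mochaourab and Jorswieck [2] studied two WSPs with protected and shared bands. Etkin, Parekh and Tse [3] showed that selfish play in an unlicensed band can be inefficient, and Nguyen et al. [4] found welfare losses under price competition. On large random networks, Bistritz and Leshem [5] analyzed channel selection games in which the number of channels grows with the number of users. Ebrahimi, Maddah-Ali and Khandani [6] showed that coordinated on-off transmission in one Rayleigh band has throughput of order $\ln K$. We know of no earlier asymptotic evaluation of the equilibrium value.

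Our findings, for $\gamma<1+\alpha/\beta$, are as follows.

- Without a cap, only about $(1+\alpha/\beta)(\ln K)^2/\gamma$ WSPs use the shared band. They carry traffic of order $\ln K$, but their losses in the private bands cancel all of it except $\alpha/\gamma$. This limit does not depend on the power budget, the noise level or $\beta$.
- A power cap can change the number of active WSPs from polylogarithmic to nearly linear in $K$ without changing the limit. No common cap improves it.
- Without a cap, the NE is unique with high probability. Here the weak-interference condition of [1], the spectral radius condition of [7] and the P-matrix criterion of [8] all fail with high probability.

The economic reason for a constant value has precedents. Hartline and Roughgarden [9] and Bulow and Klemperer [10] observed that, for exponentially distributed valuations, the agents' surplus is insensitive to the allocation rule. In a COG the difficulty is that each WSP faces its own interference level. That level depends on an equilibrium selected by the same random gains, and there may a priori be many equilibria. We handle all of them at once by Kac–Rice counting, a method used for random games in [11] and for non-reciprocal systems in [12], [13]. The new step is a nonasymptotic bound that compares the NEs with a product measure, uniformly in the cap.

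Section II sets up the game, and Section III proves the comparison bound. Section IV determines the value. Section V proves uniqueness, and Section VI concludes.

## II. Model and Game-theoretic Considerations

### A. System model

There are $K$ WSPs, each with power $P$ and a private band of width $\beta$. The shared band has width $\alpha$, and the noise density is $n_0$. The direct gain of WSP $k$ is $c_k$, in both bands. The gain from transmitter $j$ to receiver $k$ is $\gamma\xi_{kj}$. All the $c_k$ and $\xi_{kj}$ are independent $\mathrm{Exp}(1)$ variables, and the game is played after they are drawn. The positive parameters $\alpha,\beta,\gamma,P,n_0$ are fixed.

WSP $k$ puts a fraction $q_k\in[0,\bar q]$ of its power in the shared band. The cap $\bar q\in(0,1]$ may depend on $K$, and $\bar q=1$ gives the game of [1]. The utility, in nats per second, is
$$
U_k=\alpha\ln\Big(1+\frac{q_kPc_k}{n_0\alpha+\gamma P\sum_{j\ne k}q_j\xi_{kj}}\Big)+\beta\ln\Big(1+\frac{(1-q_k)Pc_k}{n_0\beta}\Big).
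$$

Write $L=\ln K$. The abbreviation w.h.p. means with probability tending to one as $K\to\infty$.

### B. Game-theoretic model

Each $U_k$ is strictly concave in $q_k$. As in [1, Theorems 1 and 2], an NE therefore exists and every NE is pure. We call WSP $k$ *active* if $q_k>0$.

**Definition 1 (Value and traffic).** At an NE, let $r_k$ be the first term of $U_k$, and let $\pi_k=U_k-\beta\ln(1+Pc_k/(n_0\beta))$. The *traffic* is $R=\sum_k r_k$ and the *value* is $V=\sum_k\pi_k$.

### C. Best-response functions

Put
$$
\theta=\frac{\beta}{\alpha+\beta},\quad \kappa=\gamma\theta,\quad \nu=\frac{n_0\beta}{P},\quad y_k=\frac{q_k}{1-\theta},\quad \bar y=\min\Big\{1,\frac{\bar q}{1-\theta}\Big\}.
$$
We assume throughout that $\kappa<1$, that is, $\gamma<1+\alpha/\beta$. This holds for all bandwidths when $\gamma\le1$. By the first-order conditions, the NEs are the solutions of
$$
y_k=\min\{\bar y,[1-T_k/c_k]^+\},\qquad T_k=\kappa\sum_{j\ne k}\xi_{kj}y_j. \tag{1}
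$$

For an active WSP let $z_k=c_k-T_k$ and $v_k=y_kc_k=\min\{z_k,\bar yc_k\}$. Since $\alpha\theta=\beta(1-\theta)$,
$$
r_k=\alpha\ln\Big(1+\frac{\theta v_k}{\nu+T_k}\Big),
$$
$$
\pi_k=r_k+\beta\ln\Big(1-\frac{(1-\theta)v_k}{\nu+c_k}\Big)=\int_0^{v_k}\frac{\alpha\theta\,(z_k-s)\,ds}{(\nu+T_k+\theta s)(\nu+c_k-(1-\theta)s)}.
$$
Let $\Psi_b(z)=\int_0^z\min\{s,b\}\,ds$. Both factors in the last denominator lie between $\nu+T_k$ and $\nu+c_k$, so
$$
\frac{\alpha\theta\,\Psi_{\bar yc_k}(z_k)}{(\nu+c_k)^2}\le\pi_k\le\frac{\alpha\theta\,\Psi_{\bar yc_k}(z_k)}{(\nu+T_k)^2}. \tag{2}
$$
The inequality $\beta\ln(1-(1-\theta)x)\le-\alpha\ln(1+\theta x)$ also gives
$$
0\le\pi_k\le\alpha\ln\Big(1+\frac{\theta y_kz_k}{\nu+T_k}\Big). \tag{3}
$$

## III. Counting Nash Equilibria

In this section we show that a property which is sufficiently likely under a simple product measure holds w.h.p. at every NE. The letter $C$ denotes constants that depend only on the fixed parameters.

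### A. A determinant inequality

The following lemma combines Hadamard's inequality with an integral representation of a kind familiar for Gaussian matrices; see, e.g., [14].

**Lemma 1.** Let an $n\times n$ matrix have independent rows $\rho_k$ with $\mathbb E\rho_k\rho_k^T\preceq w_kI+\Sigma_k$, where $w_k\ge0$ and $\Sigma_k\succeq0$. Then
$$
\mathbb E\det{}^2\le\int_0^\infty e^{-t}\prod_k(\operatorname{tr}\Sigma_k+w_kt)\,dt.
$$

*Proof.* The determinant is linear in each row. Hence $\mathbb E\det^2$ depends only on the second-moment matrices of the rows, and is monotone in each. We may therefore take $\rho_k=\sqrt{w_k}\,g_k+g_k'$, with independent centered Gaussian vectors of covariances $I$ and $\Sigma_k$.

Expand by multilinearity. Distinct terms are orthogonal. Consider the term that uses $g_k$ exactly for $k\in J$, and condition on its other rows. They span a volume of at most $\prod_{k\notin J}\|g_k'\|$. This volume is multiplied by the determinant of a standard Gaussian $|J|\times|J|$ matrix, whose second moment is $|J|!$. Summing over $J$ and using $i!=\int_0^\infty t^ie^{-t}dt$ gives the claim. ∎

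### B. Comparison with a product measure

Consider an NE whose active set $S$, listed in increasing order, has size $m\ge2$. For $k\in S$ put $u_k=z_k/T_k>0$. Then $y_k=y(u_k)$, where $y(u)=\min\{\bar y,u/(1+u)\}$. For distinct $k,j\in S$ define
$$
a_j=a(u_j)=\frac{\kappa y_j}{1+\kappa y_j},\qquad h_{kj}=\frac1{1+u_ka_j},\qquad \zeta_{kj}=\frac{(1+\kappa y_j)\,\xi_{kj}}{h_{kj}}.
$$
The pair $(u,\zeta)$ determines
$$
T_k=\sum_{j\ne k}a_jh_{kj}\zeta_{kj},\qquad c_k=(1+u_k)T_k. \tag{4}
$$
Let $Y=\sum_jy_j$ and $A=\sum_ja_j$. The *type* of the NE is $(m,d)$, where $d=\lfloor A\rfloor-2$.

For $d\ge1$, let $\mathbb Q=\mathbb Q_{m,d}$ be the law of $(u,\zeta)$ under which the $\zeta_{kj}$ and the variables
$$
Z_k=(d/\bar y)\ln(1+\bar yu_k)
$$
are all independent $\mathrm{Exp}(1)$. Under $\mathbb Q$, each $u_k$ has tail $F(u)=(1+\bar yu)^{-d/\bar y}$ and density $f(u)=d(1+\bar yu)^{-d/\bar y-1}$. Let $\mathcal A$ be the event $d+2\le A<d+3$. Since $u/(1+u)\le\ln(1+u)\le\bar y^{-1}\ln(1+\bar yu)$, we have
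$$
a_k\le\kappa y_k\le y_k\le\min\{\bar y,Z_k/d\}. \tag{5}
$$

**Lemma 2 (Comparison).** For every cap, every type with $m\ge2$ and $d\ge1$, and every Borel set $E$, the expected number of NEs of type $(m,d)$ with $(u,\zeta)\in E$ is at most
$$
CK^2e^{Cm/d}\,\mathbb Q(E\cap\mathcal A)^{1/2}.
$$

*Proof.* Fix $S$. The equilibrium conditions are
$$
c_k=G_k(u):=(1+u_k)\,\kappa\sum_{j\in S\setminus\{k\}}\xi_{kj}y(u_j)\quad(k\in S),\qquad c_k\le T_k\quad(k\notin S).
$$
For fixed $u$, the conditions outside $S$ hold independently, each with probability $1-p$, where $p=\prod_{j\in S}(1+\kappa y_j)^{-1}$. Given the cross gains, $G$ is locally Lipschitz. By the area formula, averaging the number of solutions over $(c_k)_{k\in S}$ amounts to integrating $|\det DG|\,e^{-\sum_kG_k}$ over $u$.

We have $1+(1+u_k)\kappa y_j=(1+\kappa y_j)/h_{kj}$. The weight $e^{-\sum_kG_k}$ therefore tilts the cross gains so that the $\zeta_{kj}$ become independent $\mathrm{Exp}(1)$, with normalizing constant $p^{m-1}\prod_{k\ne j}h_{kj}$. The expected number in question is thus
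$$
\int_{\mathcal A}\binom Km p^{m-1}(1-p)^{K-m}\prod_{k\ne j}h_{kj}\;\mathbb E_\zeta\big[|\det DG|\mathbf 1_E\big]\,du.
$$
The factor $\binom Kmp^{m-1}(1-p)^{K-m}$ is $K/m$ times a binomial probability, so it is at most $K$. Bernoulli's inequality gives $1+ua_j\ge(1+\bar yu)^{a_j/\bar y}$. On $\mathcal A$ we have $A-a_k\ge d+\bar y$, and so $\prod_{j\ne k}h_{kj}\le f(u_k)/d$. By the Cauchy–Schwarz inequality, it now suffices to prove
$$
\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal A}(\det DG)^2\big]\le C(m+1)\,d^{2m}e^{Cm/d}. \tag{6}
$$

The matrix $DG$ has diagonal entries $T_k$ and off-diagonal entries
$$
(1+u_k)\,\frac{\kappa y'(u_j)}{1+\kappa y_j}\,h_{kj}\zeta_{kj}.
$$
In the Leibniz expansion, the column factors may be moved to the rows with the same index. Hence $\det DG=\det H$ for almost every $u$, where
$$
H_{kk}=T_k,\qquad H_{kj}=s_kh_{kj}\zeta_{kj},\qquad s_k=\frac{\kappa\,\mathbf 1\{y_k<\bar y\}}{1+(1+\kappa)u_k}. \tag{7}
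$$
Note that $s_k\le1$, that $s_ku_k\le1$, and that
$$
s_k^2=\kappa\,a'(u_k). \tag{8}
$$

Fix $u\in\mathcal A$ and write
$$
\det H=\det\begin{pmatrix}1&-\mathbf 1^T\\ s&H-s\mathbf 1^T\end{pmatrix}.
$$
The rows are independent, and the top row is deterministic with squared norm $m+1$. Since $s_k(1-h_{kj})\le a_j$ and $0\le\mathbb ET_k\le A$, the mean of row $k$ has squared norm at most $1+A^2+A$. Fix $\sigma\in(1,1/\kappa)$. The covariance of row $k$ is
$$
\sum_{j\ne k}h_{kj}^2(a_je_k+s_ke_j)(a_je_k+s_ke_j)^T\preceq\sigma s_k^2I+\frac{\sigma}{\sigma-1}A\,e_ke_k^T.
$$
Apply Lemma 1 and (8), and use $d(d+3)\le A^2\le(d+3)^2$. With $\lambda=\sigma\kappa t/(d+3)$, we obtain
$$
\mathbb E_\zeta\det{}^2H\le(m+1)\,d^{2m}e^{Cm/d}\int_0^\infty e^{-t}\prod_k\Big(1+\frac{\lambda a'(u_k)}d\Big)dt.
$$
On $\mathcal A$ we have $1\le e^{\sigma\kappa t}\prod_ke^{-\lambda a(u_k)}$. Insert this factor and integrate over all $u$. Since $f=-F'$ and $f/d\le F$, each coordinate contributes
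$$
\int_0^\infty f\,\Big(1+\frac{\lambda a'}d\Big)e^{-\lambda a}\,du\le-\int_0^\infty(Fe^{-\lambda a})'\,du=1.
$$
What remains is $\int_0^\infty e^{-(1-\sigma\kappa)t}dt<\infty$. This proves (6). ∎

### C. Admissible types

Put $\ell=\ln(K\bar y)$. A type is *admissible* if $d\ge\ell/3$ and $m\ge\max\{d/\bar y,\,d^2/4\}$.

**Lemma 3.** If $\ell\to\infty$, then w.h.p. every NE has $\kappa Y\ge(1-o(1))\ell$ and is of admissible type.

*Proof.* Fix a small $\varepsilon>0$, and let $N=\{k:c_k>(1-\varepsilon)\ell\}$. Its mean size is $e^{\varepsilon\ell}/\bar y\ge K^\varepsilon$, and it is independent of the cross gains. By Chernoff's inequality and a union bound, w.h.p.
$$
|N|\ge\frac{e^{\varepsilon\ell}}{2\bar y},\qquad \sum_{k\in N\setminus\{j\}}\xi_{kj}\le(1+\varepsilon)|N|\quad\text{for all }j.
$$
The average of $T_k$ over $N$ is then at most $(1+\varepsilon)\kappa Y$.

Suppose that $(1+\varepsilon)\kappa Y\le(1-\varepsilon)^3\ell$. By Markov's inequality, at least $\varepsilon|N|$ members of $N$ have $T_k\le(1-\varepsilon)^2\ell$. Each has $y_k\ge\varepsilon\bar y$ by (1). Thus $Y\ge\varepsilon^2e^{\varepsilon\ell}/2$, a contradiction for large $\ell$. This proves the first claim.

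Since $A\ge\kappa Y/2$, we get $d\ge\ell/3$, and (5) gives $m\ge d/\bar y$. Suppose that also $m<d^2/4$. Then $1/\bar y<d$, so $L=\ell+\ln(1/\bar y)\le4d$. On $\mathcal A$, (5) forces $\sum_kZ_k\ge d^2$, which has $\mathbb Q$-probability at most $2^me^{-d^2/2}\le e^{-d^2/4}$. There are at most $K^2$ types, so Lemma 2 excludes all of these w.h.p. ∎

**Definition 2 (Negligible events).** Events $E_{m,d}$, indexed by the admissible types, are *negligible* if $\mathbb Q(E_{m,d}\cap\mathcal A)\le e^{-\omega_Km/d}$ for some $\omega_K\to\infty$.

An admissible type satisfies $L\le\ell+1/\bar y\le13m/d$. Summing Lemma 2 over the types therefore gives the following principle.

> If $\ell\to\infty$, then w.h.p. no NE lies in a given negligible event.

In particular, this applies to events of probability at most $e^{-cm}$ with $c>0$ fixed.

## IV. Value of the Shared Band

### A. The limiting value

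**Theorem 1 (Value at every NE).** Let $\gamma<1+\alpha/\beta$ and $K\bar q\to\infty$. Then w.h.p. every NE satisfies
$$
V=(1+o(1))\frac\alpha\gamma,\qquad R=(1+o(1))\frac\alpha\gamma\,\ell,\qquad m=(1+o(1))\frac{\ell^2}{\kappa(1-e^{-\bar y\ell})},
$$
where $m$ is the number of active WSPs. In the uncapped game, $\bar y=1$ and $\ell=\ln K$.

*Proof.* By passing to subsequences, we may assume that $\bar y$ either tends to zero or is bounded away from zero. Step 1 applies in both cases. All $o(1)$ terms are uniform over admissible types.

Put $b=\bar yd$, $\varphi(z)=\min\{z,b\}$, $\Psi=\Psi_b$ and $\mu=1-e^{-b}$. For $Z\sim\mathrm{Exp}(1)$, integration by parts gives
$$
\mathbb E\Psi(Z)=\mathbb E\varphi(Z)=\mu. \tag{9}
$$
Also $\varphi(z)\le2\mu(1+\min\{z,b\})$ and $z\varphi(z)/2\le\Psi(z)\le z\varphi(z)$.

Fix a small $\varepsilon>0$, and choose $M$ with $\mathbb E[(1+Z)^2e^{Z/2};Z>M]\le\varepsilon/8$. Call $k$ *light* if $Z_k\le M$, and *heavy* otherwise. The constants in $O(\varepsilon)$ below do not depend on $M$.

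*Step 1: total power.* Let $\chi$ be a function that vanishes on $[0,M]$, with $0\le\chi(z)\le2(1+z)^2$ and $\lambda\chi(z)\le(1+z)/2$ for some $\lambda>0$. Then $\mathbb Ee^{\lambda\chi}\le1+\lambda\mathbb E[\chi e^{\lambda\chi}]\le1+\lambda\varepsilon/2$, so
$$
\mathbb Q\Big(\sum_k\chi(Z_k)>\varepsilon m\Big)\le e^{-\lambda\varepsilon m/2}. \tag{10}
$$
Apply (10) with $\lambda=1/4$ to the restrictions of $1$ and $\varphi/\mu$ to $z>M$. Apply Hoeffding's inequality and (9) to the light terms. Outside a negligible event, at most $\varepsilon m$ WSPs are heavy, and
$$
\sum_{\rm light}\varphi(Z_k)=(1+O(\varepsilon))m\mu,\quad \sum_{\rm light}\Psi(Z_k)=(1+O(\varepsilon))m\mu,\quad \sum_{\rm heavy}\varphi(Z_k)\le\varepsilon m\mu. \tag{11}
$$
For light $k$,
$$
u_k=(1+o(1))\frac{Z_k}d,\qquad y_k=(1+o(1))\frac{\varphi(Z_k)}d,\qquad a_k=(1+o(1))\kappa y_k.
$$
For heavy $k$, (5) gives $a_k\le\kappa y_k\le\kappa\varphi(Z_k)/d$. Since $A=d+O(1)$ on $\mathcal A$, it follows that
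$$
\kappa m\mu=(1+O(\varepsilon))d^2,\qquad \kappa Y=(1+O(\varepsilon))d,\qquad \sum_{\rm light}a_k=(1+O(\varepsilon))d. \tag{12}
$$
With Lemma 3, every NE has $d\ge(1-O(\varepsilon))\ell$ w.h.p.

*Step 2: typical WSPs.* Assume in Steps 2 and 3 that $\bar y\to0$. Condition on $u\in\mathcal A$. By (4), the $T_k$ are independent. For light $k$, the mean of $T_k$ is $(1+o(1))d$ and its variance is at most $A$.

Call $k$ *regular* if it is light and $|T_k-d|\le\varepsilon d$. By Chebyshev's inequality, a light WSP is irregular with probability $o(1)$. Let $\varepsilon'=\varepsilon/(1+M)^2$. The probability that more than $\varepsilon'm$ light WSPs are irregular is at most $2^m\,o(1)^{\varepsilon'm}\le e^{-m}$. Outside this negligible event, they contribute at most $2\varepsilon m\mu$ to either light sum in (11).

For regular $k$ we have $c_k=(1+O(\varepsilon))d$ and $z_k=u_kT_k=(1+O(\varepsilon))Z_k$. The function $\Psi_b(z)$ is nondecreasing in each of $b$ and $z$, and jointly homogeneous of degree two. Hence (2) and the formula for $r_k$ give
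$$
\pi_k=(1+O(\varepsilon))\frac{\alpha\theta\,\Psi(Z_k)}{d^2},\qquad r_k=(1+O(\varepsilon))\frac{\alpha\theta\,\varphi(Z_k)}{d}. \tag{13}
$$

*Step 3: the remaining WSPs.* Once $\bar y\le1/2$, every active WSP satisfies
$$
\ln(1+y_ku_k)\le\frac{2y_kZ_k}{d}\le\frac{4\Psi(Z_k)}{d^2}.
$$
Indeed, if $u_k\le1$ then $u_k\le2Z_k/d$. If $u_k>1$ then $y_k=\bar y$, and the logarithm equals $y_kZ_k/d$. Using (3) and $r_k\le\alpha\ln(1+y_k+y_ku_k)$, we get
$$
\pi_k\le\frac{4\alpha\Psi(Z_k)}{d^2},\qquad r_k\le\frac{\alpha\varphi(Z_k)}d+\frac{4\alpha\Psi(Z_k)}{d^2}. \tag{14}
$$
Apply (10) to the restriction of $\Psi/\mu$ to $z>M$, with $\lambda=1/(4+4b)$. Since $d/(1+b)=1/(1/d+\bar y)\to\infty$, the exceptional event is negligible. Outside it, $\sum_{\rm heavy}\Psi(Z_k)\le\varepsilon m\mu$. Combining (11)–(14),
$$
V=(1+O(\varepsilon))\frac{\alpha\theta m\mu}{d^2}=(1+O(\varepsilon))\frac\alpha\gamma,\qquad R=(1+O(\varepsilon))\frac\alpha\gamma\,d.
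$$

It remains to bound $d$ from above. At least $m/2\ge\ell/(6\bar y)$ WSPs are regular, and each has $c_k>(1-\varepsilon)d$. The expected number of WSPs with $c_k>\ell$ is $1/\bar y$, so w.h.p. there are fewer than $\ell/(6\bar y)$ of them. Hence $(1-\varepsilon)d\le\ell$. With (12), and since $\varepsilon$ is arbitrary, this proves the theorem when $\bar y\to0$.

*Step 4: caps bounded away from zero.* Now $\ell=L+O(1)$ and $\mu\to1$, so (12) gives $m=O(d^2)$. Fix $\delta\in[0,1]$ and condition on a vector $u\in\mathcal A$ satisfying (12). The function $x\mapsto(1+x)a_j/(1+xa_j)$ is increasing. So if $u_k\ge\delta$, then (4) gives
$$
c_k\ge\sum_{j\ne k,\ j\ \rm light}w_j\zeta_{kj},\qquad w_j=\frac{(1+\delta)a_j}{1+\delta a_j}.
$$
Here $\sum w_j=(1+\delta)(1+O(\varepsilon))d$. Also $\sum w_j^2=O(M)$, because light WSPs have $a_j\le M/d$.

For $\zeta\sim\mathrm{Exp}(1)$ and $\lambda\ge0$, we have $\mathbb Ee^{-\lambda(\zeta-1)}\le e^{\lambda^2/2}$. The sum therefore falls $\varepsilon d$ below its mean with probability at most $e^{-cd^2}$, where $c=c(\varepsilon)>0$. The union of these events over $k$ is negligible. Thus, w.h.p., at every NE,
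$$
u_k\ge\delta\ \Longrightarrow\ c_k\ge(1+\delta)(1-O(\varepsilon))d.
$$
But $d\ge(1-O(\varepsilon))L$, and w.h.p. $\max_kc_k\le L+\ln L$. Apply the implication with $\delta=0$ and with arbitrarily small $\delta>0$, taking $\varepsilon$ much smaller than the latter. We conclude that w.h.p., uniformly over all NEs and their active WSPs,
$$
u_k=o(1),\qquad d\sim L,\qquad c_k\sim T_k\sim L,\qquad m\sim d^2/\kappa. \tag{15}
$$

Consequently there is a deterministic $\delta_K\to0$, with $\delta_K\ge L^{-1/2}$, such that w.h.p. every NE has $\max_ky_k<\delta_K$. Every NE then also solves (1) with $\delta_K$ in place of $\bar y$, and the case already proved applies. Since $\ln(K\delta_K)\sim L$ and $\delta_KL\to\infty$, the asymptotics are the stated ones. ∎

Identity (9) explains why the cap disappears from $V$. The sum of $\Psi(Z_k)$ measures what the WSPs gain, and the sum of $\varphi(Z_k)$ measures the interference they create. For exponential variables these two sums agree, whatever the cap.

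### B. Power caps and admission control

**Theorem 2 (No common cap helps).** Let $\gamma<1+\alpha/\beta$. For every deterministic sequence of caps, w.h.p. every NE has $V\le\alpha/\gamma+o(1)$.

*Proof.* By Theorem 1 and passage to subsequences, we may assume that $K\bar y$ is bounded. Then $\tau=\kappa Y$ is bounded too.

Let $X$ have zero diagonal and off-diagonal entries $\xi_{kj}-1$. Since $\mathbb E\operatorname{tr}(XX^T)^2=O(K^3)$, w.h.p. $\|X\|\le K^{4/5}$. As $T_k-\tau=\kappa((X-I)y)_k$, we obtain
$$
\frac1K\sum_k|T_k-\tau|\le(\|X\|+1)\bar y=O(K^{-1/5}).
$$
By (3), $\pi_k\le\alpha\theta\bar y(c_k-T_k)^+/(\nu+T_k)$. The fraction is $O(L)$-Lipschitz in $T_k\ge0$, because w.h.p. $\max_kc_k\le2L$. The law of large numbers, which is uniform over bounded $\tau$ by monotonicity, gives
$$
V\le\frac{\alpha\theta K\bar y\,e^{-\tau}}{\nu+\tau}+o(1).
$$
Every WSP with $(1-\bar y)c_k\ge T_k$ has $y_k=\bar y$, and all but $o(K)$ WSPs have $|T_k-\tau|\le K^{-1/10}$. Hence $Y\ge K\bar ye^{-\tau}-o(1)$. It follows that $V\le(\alpha/\gamma)\,\tau/(\nu+\tau)+o(1)$. ∎

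The band itself can deliver much more. To see this, we use the threshold activation rule of [6] and add a cap that makes the private-band losses small.

**Theorem 3 (Admission control).** Admit to the shared band only the WSPs with $c_k>L-\frac32\ln L$, and set $\bar y=1/L$. Then w.h.p. transmitting at the cap is a dominant strategy for every admitted WSP, and $V=(1+o(1))(\alpha/\gamma)\ln K$.

*Proof.* W.h.p. the number of admitted WSPs is $n\sim L^{3/2}$. Uniformly over them, $c_k\sim L$, and the sum of $\xi_{kj}$ over the other admitted WSPs is asymptotic to $n$. Every profile therefore has $T_k=O(\sqrt L)$, and the best response in (1) is always $\bar y$. At the resulting profile, $v_k\sim1$ and $T_k\sim\kappa\sqrt L$. So $r_k\sim\alpha/(\gamma\sqrt L)$, while the private-band loss is $O(1/L)$. Summing over the admitted WSPs gives the claim. ∎

This scheme and the uncapped NE carry the same traffic to first order, but their values differ by the factor $(1+o(1))\ln K$. A measurement of shared-band traffic alone would not reveal the tragedy of the commons.

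## V. Uniqueness of the Nash Equilibrium

Without a cap, (1) reads $y=[\mathbf 1-Wy]^+$, where $W$ has zero diagonal and $W_{kj}=\kappa\xi_{kj}/c_k$. Among $\lfloor K/2\rfloor$ disjoint pairs of WSPs, w.h.p. some pair has $W_{kj}W_{jk}>1$. Then $W$ has spectral radius above one, and $I+W$ is not a P-matrix. The tests of [1], [7], [8] therefore fail. We use two known results instead.

**Lemma 4 (Tao [15, Theorem 1.4 and Lemma 2.3]; the first part is due to Bai and Yin).** Let $\sqrt m\,X$ be an $m\times m$ matrix of i.i.d. entries with mean zero, variance one and finite fourth moment. Let $e$ be a deterministic unit vector. For each fixed $i\ge1$, with probability tending to one, $\|X^i\|\le i+1+o(1)$ and $e^TX^ie=o(1)$.

**Lemma 5 (Talagrand [16]; see also Maurey [17]).** Let $\zeta$ have independent $\mathrm{Exp}(1)$ coordinates, let $\Pr(\zeta\in\mathcal G)\ge1/2$, and let $t>0$. With probability at least $1-2e^{-t}$, there is $\zeta'\in\mathcal G$ such that $|\zeta-\zeta'|\le v+w$ coordinatewise, where $\|v\|_2\le C\sqrt t$ and $\|w\|_1\le Ct$. Here $C$ is an absolute constant.

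Lemma 5 follows from the usual statement for two-sided exponentials by taking absolute values.

**Theorem 4 (Uniqueness).** If $\gamma<1+\alpha/\beta$, then w.h.p. the uncapped COG has exactly one NE.

*Proof.* We first show that w.h.p. $\det H>0$ at every NE, with $H$ as in (7).

By (15), all active WSPs belong to a set $\{k:c_k\ge(1-o(1))L\}$. This set is independent of the cross gains and w.h.p. has size $K^{o(1)}$. So there is $\eta=\eta_K\to0$, with $\eta\ge L^{-1/2}$, such that w.h.p. $\max_{k\ne j}\zeta_{kj}\le\eta d$ at every NE.

By (2) and (15), $\pi_k\sim\alpha\theta u_k^2/2$. Theorem 1 thus gives $\|a\|_2\le\|u\|_2=O(1)$. Moreover $T_k/s_k\sim\sqrt{m/\kappa}$ and $0\le1-h_{kj}\le u_ka_j$. Regarding $\zeta$ as a matrix with zero diagonal, we obtain
$$
\operatorname{diag}(s)^{-1}H=\sqrt{m/\kappa}\,I+\zeta+\mathcal E,\qquad \|\mathcal E\|\le o(d)+\eta d\,\|u\|_2\|a\|_2=o(\sqrt m). \tag{16}
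$$

Let $\mathcal G$ be the set of zero-diagonal matrices $\zeta'$, with entries in $[0,3\ln m]$, for which $\sqrt{m/\kappa}\,I+\zeta'$ has positive determinant and least singular value at least $c_0\sqrt m$. We claim that $\mathbb Q(\zeta\in\mathcal G)\to1$ for a small constant $c_0>0$.

Fill the diagonal of $\zeta$ with independent exponentials, which changes it by $O(\ln m)$ in norm. The filled matrix is $\sqrt m\,X+m\,ee^T$, with $e=\mathbf 1/\sqrt m$ and $X$ as in Lemma 4. Put $B=\kappa^{-1/2}I+X$, and choose $i$ with $\kappa^{i/2}(i+2)<1$. By Lemma 4, with probability tending to one, the series $\sum_n(-\sqrt\kappa X)^n$ converges at a fixed geometric rate. Hence
$$
\det B>0,\qquad \|B^{-1}\|\le C,\qquad e^TB^{-1}e=\sqrt\kappa+o(1).
$$
The rank-one update formulas show that $B+\sqrt m\,ee^T$ has positive determinant and bounded inverse. The entry bound follows from a union bound, and the claim is proved.

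Apply Lemma 5 with $t=d/\sqrt\eta$. By (15) only types with $m=O(d^2)$ occur, so the exceptional event is negligible. Hence w.h.p. every NE has some $\zeta'\in\mathcal G$ as in Lemma 5. The entries of $\Delta=\zeta-\zeta'$ are at most $\eta d$ in absolute value, so
$$
\|\Delta\|_F^2\le C\sqrt t\,\|\Delta\|_F+C\eta d\,t.
$$
Thus $\|\Delta\|_F=o(d)=o(\sqrt m)$. By (16) and the singular value bound in $\mathcal G$, we get $\det H>0$.

Finally, $H_{kj}=T_kW_{kj}$ for $k\ne j$ in the uncapped game, up to a diagonal similarity. So $\det H=\det(I+W_{SS})\prod_{k\in S}T_k$. Almost surely, all principal minors of $I+W$ are nonzero, and every inactive WSP at every NE has $T_k>c_k$. Each NE is then an isolated zero of $y\mapsto y-[\mathbf 1-Wy]^+$, with index $\operatorname{sign}\det(I+W_{SS})$.

For $0\le\lambda\le1$, the zeros of $y-\lambda[\mathbf 1-Wy]^+$ lie in $[0,1]^K$. By homotopy invariance of the degree on $(-1,2)^K$, the indices sum to one. W.h.p. all of them equal $+1$, so there is exactly one NE. ∎

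## VI. Conclusion

We evaluated the shared band of a large COG with identical WSPs, independent Rayleigh fading and $\gamma<1+\alpha/\beta$. Its equilibrium value tends to $1/\gamma$ nats per second per hertz. Common power caps cannot raise this limit, whereas a cap combined with admission control gains a factor $\ln K$. The uncapped NE is unique with high probability.

The condition on $\gamma$ is the two-player weak-interference condition of [1, Theorem 3], applied to the mean gains. We have not shown that it is necessary, and the case $\gamma\ge1+\alpha/\beta$ remains open. Heterogeneous WSPs, other fading laws and learning dynamics that reach this NE are also left for future work.
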